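# On Functions Representable as a Difference of Two Lower-C¹ Functions, and the Integration of Pseudogradients

Claude

*Autonomous unpublished manuscript*

A function is lower-$C^1$ if it is locally the maximum of a compact family of $C^1$ functions. We give a necessary and sufficient condition, in any number of variables, for a locally Lipschitz function $f$ to be a difference of two such functions. The condition concerns the pairs of convex sets that represent the directional derivatives of $f$. A pair is discarded if it cannot be continued, almost monotonically and almost within itself, to all small finite sets near its base point. This step is repeated, transfinitely if necessary. We prove that the pairs surviving at $x$ are exactly the pairs $(\partial g(x),\partial h(x))$ that come from local representations $f=g-h$.

The proof rests on a finiteness principle for almost monotone selections and on an integration theorem. The latter says that a locally bounded field which is asymptotically monotone on cycles of each fixed length is locally contained in a subdifferential plus a continuous field. In the plane, cycles of length two suffice. An example shows that upper semicontinuity of the pairs does not suffice.

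## Introduction

Shapiro and Yomdin [16] studied differences of convex functions on two levels. On the level of functions, they recognized the suprema of $C^2$-bounded families by a one-sided inequality for the generalized gradient. On the level of a single point, they called $f$ *pseudosmooth* at $x$ if
$$f'(x,\cdot)=s(\cdot|A)-s(\cdot|B)$$
is a difference of support functions. The class of all such pairs $(A,B)$ is the *pseudogradient*, known also as the quasidifferential of Demyanov and Rubinov [4].

The first-order counterparts of those suprema are the lower-$C^1$ functions of Spingarn [17]. They are quasidifferentiable in the sense of Pshenichnyi [14], that is, their directional derivatives are support functions. So a difference of two of them is pseudosmooth everywhere. Both kinds of hypothesis, a difference of derivatives and a difference of functions, remain in use ([11], [13]). We ask when pairs given separately at each point can be integrated to a representation of the function itself.

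For one variable the answer is due to Kryštof and Zajíček [10]: the differences of lower-$C^1$ functions are the semismooth functions of [12]. This fails already in the plane, by the example at the end of this paper, and we know of no earlier criterion in several variables.

There are two obstacles. First, each pseudogradient contains infinitely many pairs, and one must be chosen coherently at every point. Second, the chosen field of sets need not be a subdifferential, and the Helmholtz projection, which would remove its curl, does not preserve boundedness.

Section I removes the second obstacle. The integration theorems of Rockafellar [15], Janin [9], and Daniilidis, Georgiev and Penot [3] use inequalities that hold uniformly over cycles with arbitrarily many points. We need no such uniformity.

Section II removes the first. Its scheme is modelled on the refinements of Glaeser [8], developed for Whitney's extension problem in [1] and [5], and on the finiteness principle for Lipschitz selections [6]. Those results do not apply here, since our fibres are infinite-dimensional and our constraints are one-sided.

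Section III contains the criterion. We obtain no bound on the number of refinements, or on the size of the finite sets they use. We also do not characterize the smaller class of differences of convex functions.

## I

Let $\Pi$ be the set of nonempty compact convex subsets of $R^n$, with Minkowski operations and the Hausdorff metric. We write $s(y|A)=\max_{a\in A}(a,y)$, and $\mathbf B$ is the closed unit ball. A *field* on $E\subset R^n$ is a map $T:E\to\Pi$. Single-valued maps are regarded as fields. Throughout, $D\subset R^n$ is open.

**Definition 1.1.** For a cycle $\sigma=(y_1,\dots,y_l)$ in $E$, with $y_{l+1}=y_1$ and diameter $|\sigma|$, put
$$S(T,\sigma)=\sum_{i=1}^{l}s\big(y_{i+1}-y_i\,|\,T(y_i)\big).$$
The field is *$(L,\varepsilon)$-monotone* if $S(T,\sigma)\le\varepsilon|\sigma|$ whenever $l\le L$. A field on $D$ is *$L$-submonotone* if, for every $\varepsilon>0$, it is $(L,\varepsilon)$-monotone in some neighborhood of each point. *Submonotone* means 2-submonotone ("strictly submonotone" in [17]).

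For $L=2$ the inequality reads
$$(b'-b,\,y'-y)\ge-\varepsilon|y'-y|,\qquad b\in T(y),\ b'\in T(y').\tag{1.1}$$
The sum $S$ is additive and increasing in $T$. It is at most $lM|\sigma|$ if the values of $T$ lie in $M\mathbf B$. Adding a continuous single-valued map preserves $L$-submonotonicity.

A function $h$ is *lower-$C^1$* if near each point $h(x)=\max_{\tau\in\Theta}F(x,\tau)$, with $\Theta$ compact and $F$, $\nabla_xF$ jointly continuous.

**Theorem 1.1** (Spingarn [17]). *A locally Lipschitz function $h$ on $D$ is lower-$C^1$ if and only if its Clarke generalized gradient $\partial h$ is submonotone. In that case $h'(x,\cdot)=s(\cdot|\partial h(x))$.*

The field $\partial h$ is upper semicontinuous. Its value at $x$ is the convex hull of the limits of gradients taken outside any given null set ([2], Theorem 2.5.1). Hence $h$ is lower-$C^1$ as soon as $\nabla h$ agrees almost everywhere with a selection of a submonotone field.

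If $h$ is lower-$C^1$ and $\varepsilon>0$, the continuity of $\nabla_xF$ gives
$$h(y')\ge h(y)+(b,y'-y)-\varepsilon|y'-y|,\qquad b\in\partial h(y),$$
for $y,y'$ near any given point. So $\partial h$ is $L$-submonotone for every $L$.

The key to the converse is an estimate for line integrals. For a continuous map $t$ and a polygonal path $\gamma$ of length $\ell(\gamma)$, put
$$\operatorname{def}(\gamma)=\Big|\int_\gamma (t,dx)-\int_{\bar\gamma}(t,dx)\Big|,$$
where $\bar\gamma$ is the segment with the same endpoints.

**Lemma 1.1.** *For every $n$ and $\varepsilon>0$ there is $\delta>0$ with the following property. Let $\Omega\subset R^n$ be convex and let $t:\Omega\to\mathbf B$ be continuous. Suppose that*

*(i) $t$ is $(2,\delta)$-monotone;*

*(ii) $|\oint_{\partial\Delta}(t,dx)|\le\delta\operatorname{diam}\Delta$ for every triangle $\Delta\subset\Omega$.*

*Then $\operatorname{def}(\gamma)\le\varepsilon\,\ell(\gamma)$ for every polygonal path $\gamma$ in $\Omega$.*

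*Proof.* We use induction on the dimension $k$ of a linear subspace $W$ containing the values of $t$. The case $k=0$ is trivial. Let $\delta'$ be the number that serves for $k-1$ and $\varepsilon/4$, and put $\theta=\min(\delta'/4,\varepsilon/8)$. The numbers $\eta\le1/2$ and $\delta\le\min(\eta,\delta'/4)$ will be chosen at the end.

*Step 1: thin sets.* Call a convex subset of $\Omega$ *thin* if, for some unit vector $e\in W$, the oscillation of $(t,e)$ on it is at most $\theta$. On such a set, $t-(t,e)e$ satisfies (i) and (ii) with the constant $\delta+3\theta\le\delta'$, and it takes values in $W\cap e^\perp$. By induction, every path in a thin set satisfies
$$\operatorname{def}(\gamma)\le(\varepsilon/4+2\theta)\,\ell(\gamma)\le\tfrac{\varepsilon}{2}\,\ell(\gamma).$$

Let $r(x)$ be the supremum of the radii of balls centered at $x$ whose intersection with $\Omega$ is thin. If $r$ is infinite somewhere, we are done. Otherwise $r$ is positive and 1-Lipschitz.

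*Step 2: subdivision.* Parametrize $\gamma$ by arc length and put $\tau_0=0$. Let $\tau_i$ be the first $\tau>\tau_{i-1}$ with $r(\gamma(\tau))\le\eta(\tau-\tau_{i-1})$. Since $r$ has a positive minimum on $\gamma$, this gives finitely many times $\tau_1,\dots,\tau_m$, possibly none. They cut $\gamma$ into arcs.

Consider one of these arcs, of length $\lambda$. After its initial piece of length $\eta\lambda$ we have $r\ge\eta^2\lambda$. Fix an integer $q>\eta^{-2}$ and cut the rest of the arc into $q$ equal pieces. Each of them lies in a thin set. Replace all $q+1$ pieces by their chords, and then apply (ii) $q$ times. This gives
$$\operatorname{def}(\text{arc})\le(\varepsilon/2+2\eta+q\delta)\lambda.\tag{1.2}$$
It remains to treat the polygon through the points $x_i=\gamma(\tau_i)$.

*Step 3: colors.* Put $\lambda_i=\tau_i-\tau_{i-1}$. Let $V_i$ be the intersection of $\Omega$ with the ball of radius $2\eta\lambda_i$ about $x_i$, and let $K_i$ be the closed convex hull of $t(V_i)$. As $V_i$ is not thin, $K_i$ has width greater than $\theta$ in every direction of $W$.

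Divide the compact convex subsets of $\mathbf B$ into $J=J(n,\theta)$ classes of diameter at most $\theta/4$. The class of $K_i$ is the *color* of $x_i$.

Let $i<j$ have the same color. Put $\Lambda=\tau_j-\tau_{i-1}\ge\lambda_i+\lambda_j$, and let $u$ be the orthogonal projection of $x_j-x_i$ on $W$. There are $y\in V_i$ and $y'\in V_j$ with $(t(y')-t(y),u)\le-\theta|u|/2$. Since $|y'-y|\le2\Lambda$, condition (i) gives
$$-2\delta\Lambda\le(t(y')-t(y),\,y'-y)\le-\theta|u|/2+4\eta\Lambda .$$
Therefore
$$|u|\le\xi\,(\tau_j-\tau_{i-1}),\qquad \xi=12\eta/\theta.\tag{1.3}$$

*Step 4: the polygon.* We claim that if $x_i,x_{i+1},\dots,x_j$ have at most $c$ colors, then the polygon through them has defect at most
$$c\,(4\xi+3\delta)(\tau_j-\tau_{i-1}).\tag{1.4}$$

We use induction on $c$. Let $i=i_0<\dots<i_\nu\le j$ be the indices with the color of $x_i$. Each block of vertices strictly between two consecutive ones, or after the last, has at most $c-1$ colors. Replace each block by its chord. The total cost is at most (1.4) with $c-1$ in place of $c$.

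Using at most two triangles for each block, pass to the polygon $x_{i_0},\dots,x_{i_\nu},x_j$. This costs at most $2\delta(\tau_j-\tau_i)$.

By (1.3), the projection on $W$ of the polygon $x_{i_0},\dots,x_{i_\nu}$ has length at most $2\xi(\tau_j-\tau_{i-1})$. Since $t$ takes values in $W\cap\mathbf B$, the defect of this polygon is at most twice that length. One more triangle proves the claim.

Two further triangles account for the endpoints of $\gamma$. Together with (1.2) we obtain
$$\operatorname{def}(\gamma)\le\big(\varepsilon/2+2\eta+q\delta+J(4\xi+3\delta)+2\delta\big)\ell(\gamma).$$
Choose first $\eta$ and then $\delta$ so small that the coefficient is at most $\varepsilon$. □

**Corollary 1.1.** *For every $n$ and $\varepsilon>0$ there is $L$ with the following property. If $\Omega\subset R^n$ is open and convex, and $t:\Omega\to\mathbf B$ is measurable and $(L,1/L)$-monotone, then $|\nabla u-t|\le\varepsilon$ almost everywhere for some Lipschitz function $u$.*

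*Proof.* First let $t$ be continuous. Divide each side of a triangle $\Delta$ into $q=\lfloor L/3\rfloor$ equal parts, obtaining a cycle $\sigma$.

By (1.1), the integral over a side $[a,b]$ exceeds its right Riemann sum by at most $|b-a|/L$. The right sum exceeds the left one by at most $2|b-a|/q$. The left sums add up to $S(t,\sigma)$. Hence
$$\oint_{\partial\Delta}(t,dx)\le(4/L+6/q)\operatorname{diam}\Delta$$
for either orientation, and Lemma 1.1 applies for large $L$.

Fix $y_0\in\Omega$. In the manner of [15], put
$$u(y)=\inf\Big\{\int_\gamma(t,dx)+\varepsilon\,\ell(\gamma)\Big\},$$
the infimum being taken over polygonal paths in $\Omega$ from $y_0$ to $y$. It is finite by the lemma, and
$$\Big|u(y')-u(y)-\int_{[y,y']}(t,dx)\Big|\le\varepsilon|y'-y|.$$
This proves the assertion for continuous $t$.

In general, the mollifications of $t$ are $(L,1/L)$-monotone on convex open sets that exhaust $\Omega$. The corresponding functions $u$ are uniformly Lipschitz, and we pass to the limit along a subsequence. □

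**Theorem 1.2.** *For a locally bounded field $T$ on $D$ the following conditions are equivalent:*

*(a) $T$ is $L$-submonotone for every $L$.*

*(b) Near each point there are a lower-$C^1$ function $h$ and a continuous map $v$ such that $T(x)\subset\partial h(x)+v(x)$.*

*If $n\le2$, they are also equivalent to:*

*(c) $T$ is submonotone.*

*Proof.* We have already seen that (b) implies (a), and (a) trivially implies (c).

For submonotone $T$, let $\bar T(x)$ be the convex hull of all limits of points $b_k\in T(y_k)$ with $y_k\to x$, constant sequences included. This field contains $T$, and it is upper semicontinuous and submonotone.

Fix a coordinate direction $e$. On a line parallel to $e$, inequality (1.1) and local boundedness show that the points where $\bar T$ has width at least $\varepsilon$ in the direction $e$ form a locally finite set. By Fubini's theorem, $\bar T$ is single-valued almost everywhere. So any selection $t$ of $T$ is continuous almost everywhere, and hence measurable.

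*(a) implies (b).* Let $\chi\ge0$ be a smooth function with compact support in $D$, equal to 1 near the given point, and let $\varepsilon>0$. By Corollary 1.1, the support is covered by finitely many balls carrying Lipschitz functions $u_j$ with $|\nabla u_j-t|\le\varepsilon/\max\chi$ almost everywhere. Write $\chi=\sum\chi_j$, with smooth $\chi_j\ge0$ supported in these balls, and put
$$U=\sum\chi_ju_j,\qquad w=-\sum u_j\nabla\chi_j .$$
Then $U$ is Lipschitz, $w$ is continuous, both have compact support, and
$$|\chi t-\nabla U-w|\le\varepsilon\quad\text{a.e. in }R^n.\tag{1.5}$$

Suppose $(U_k,v_k)$ is such a pair for $\varepsilon=2^{-k}$, and take a pair $(U,w)$ for $\varepsilon=2^{-k-1}$. The gradient of $U-U_k$ is almost everywhere within $2^{1-k}$ of the uniformly continuous map $v_k-w$. So a sufficiently fine mollification $\Phi$ of $U-U_k$ satisfies $|\nabla\Phi-(v_k-w)|\le2^{2-k}$.

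Put $U_{k+1}=U-\Phi$ and $v_{k+1}=w+\nabla\Phi$. This pair satisfies (1.5) with $\varepsilon=2^{-k-1}$, and $|v_{k+1}-v_k|\le2^{2-k}$.

Thus $v_k$ converges uniformly to a continuous map $v$, and $\nabla U_k$ converges in $L^\infty$ to the gradient of a Lipschitz function $h$. Near the given point, $\nabla h=t-v$ almost everywhere. So $h$ is lower-$C^1$ there.

Finally, let $b\in T(x)$ and let $e$ be a unit vector. Take points $y\to x$ with $(y-x)/|y-x|\to e$ and $\nabla h(y)=t(y)-v(y)$. By (1.1), $s(e|\partial h(x))\ge(b-v(x),e)$. Hence $b\in\partial h(x)+v(x)$.

*(c) implies (a) for $n\le2$.* We may assume $T=\bar T$. If (a) fails, there are $\varepsilon>0$, cycles $\sigma_k=(y_1^k,\dots,y_l^k)$ shrinking to a point $x$, and $b_i^k\in T(y_i^k)$, such that
$$\sum_i(b_i^k,\,y_{i+1}^k-y_i^k)>\varepsilon|\sigma_k|.$$
Put $K=T(x)$. Along a subsequence, $b_i^k\to b_i\in K$ and $(y_i^k-y_1^k)/|\sigma_k|\to z_i$. Then
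$$\sum_i(b_i,\,z_{i+1}-z_i)\ge\varepsilon.\tag{1.6}$$

Suppose $(y_1^k-x)/|\sigma_k|$ has a finite cluster point $z$. Inequality (1.1) for the points $x$ and $y_i^k$ gives $(b_i,z+z_i)=s(z+z_i|K)$. So $b_i$ is a subgradient at $z_i$ of the convex function $s(z+\cdot\,|K)$. This contradicts (1.6).

Otherwise, along a further subsequence, all the directions of $y_i^k-x$ tend to one unit vector $e$. Then (1.1) gives $(b_i,e)=s(e|K)$ for all $i$. As $n\le2$, the points $b_i$ lie on a line. Also $(b_i-b_j,z_i-z_j)\ge0$. A monotone relation on the real line is cyclically monotone [15], so (1.6) is again impossible. □

**Corollary 1.2.** *A maximal monotone operator in the plane is, near each interior point of its domain, the sum of a continuous map and the generalized gradient of a lower-$C^1$ function.*

*Proof.* Such an operator is locally bounded there, so Theorem 1.2 gives an inclusion. The field $\partial h+v$ is upper semicontinuous and almost everywhere single-valued, and each of its values is the convex hull of limits of these single values. The operator has closed graph and convex values, so the reverse inclusion holds as well. □

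## II

From now on we deal with pairs $Z=(Z^+,Z^-)\in\Pi\times\Pi$. Sums, convex hulls, inclusions and monotonicity are understood componentwise.

A *bundle* $\mathcal F$ over $E$ assigns to each $y\in E$ a set $\mathcal F(y)\subset\Pi\times\Pi$, possibly empty. It is *closed*, or *convex*, if all these fibres are. A *section* is a choice of $Z(y)\in\mathcal F(y)$ for each $y$.

We use a form of the familiar device of shifted dyadic grids. Let $p\ge3$ be odd and let $a,b\in\{0,\dots,p-1\}$. The *grid* $\mathcal D_{a,b}$ consists of the cubes
$$\tfrac bp(1,\dots,1)+2^{-i}\big(k+[0,1)^n\big),\qquad k\in\mathbb Z^n,\quad i\ge0,\quad i\equiv a \pmod p .$$
Each cube is divided into $2^{np}$ *children* belonging to the same grid. A cycle $\sigma$ with $|\sigma|>0$ is *adapted* to the grid if every cube that meets $\sigma$ either contains $\sigma$ or has side at most $|\sigma|/p$.

**Lemma 2.1.** *The proportion of the $p^2$ grids to which a given cycle is not adapted is at most $\beta(p)=(n+1+2\log_2p)/p$.*

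*Proof.* At most $1+2\log_2p$ integers $i$ satisfy $|\sigma|/p<2^{-i}\le p|\sigma|$. Discard their residues $a$.

Next take the largest $i\ge0$ with $2^{-i}>p|\sigma|$, if there is one. Since $p$ is odd, each multiple of $2^{-i}/p$ has the form $b/p+2^{-i}k$ for exactly one $b$. So the dyadic cubes of side $2^{-i}$ cut $\sigma$ for at most $n$ values of $b$. Discard these values. The cycle is adapted to all remaining grids. □

**Theorem 2.1** (finiteness principle). *For every $n$, $L\ge2$ and $\varepsilon>0$ there are $N$ and $\delta>0$ with the following property. Let $\mathcal F$ be a closed convex bundle over $E\subset R^n$, all of whose pairs lie in $\mathbf B$. If $\mathcal F$ has an $(L,\delta)$-monotone section over every subset of $E$ with at most $N$ points, then it has an $(L,\varepsilon)$-monotone section over $E$.*

*Proof.* The fibres are compact, so by Tychonoff's theorem we may take $E$ finite. Choose $p$ with $8\sqrt nL/p+L\beta(p)\le\varepsilon$ and put $\delta=2^{-p}$. After a dilation, $\operatorname{diam}E\le2^{-p}$. Then each adapted cycle lies in one of the largest cubes of the grid.

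It is enough to find, for each grid, a section such that
$$S(Z^\pm,\sigma)\le8\sqrt n\,L\,|\sigma|/p\quad\text{for all adapted cycles of length at most }L.\tag{2.1}$$
Indeed, by Lemma 2.1, the average of these $p^2$ sections is $(L,\varepsilon)$-monotone.

Fix a grid. Call an $(L,\delta)$-monotone section over a finite set a *solution*. For a pair $K$, let $w(K)\ge0$ be the mean of $s(\cdot|K^+)+s(\cdot|K^-)$ over the unit sphere. This quantity is additive and increasing.

We fix some constants.

- Since support functions of subsets of $2\mathbf B$ are uniformly Lipschitz, there is $\kappa>0$ such that $H\subset K\subset2\mathbf B$ and $w(H)>w(K)-\kappa$ imply $K\subset H+\delta\mathbf B$.
- Put $m=2^{np}$, $\gamma=\delta\kappa/2m$ and $\tau=\min(\delta,\gamma/2)$.
- Let $\mathcal N$ be a finite family of pairs such that each pair $H\subset\mathbf B$ satisfies $H\subset K'\subset H+\tau\mathbf B$ for some $K'\in\mathcal N$.
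- Let $\mathcal U$ be the set of integer vectors with all coordinates less than $2^p$ in absolute value. Thus $\delta|u|\le\sqrt n$ for $u\in\mathcal U$.

We prove the following statement by induction on $j$.

> There is $N_j$ with this property. Let $E$ be a finite subset of a cube $Q$ of the grid. Let $\mathcal F$ be a convex bundle over $E$ whose pairs lie in $\mathbf B$ and in a pair $K\subset2\mathbf B$ with $w(K)<j\gamma$. If there is a solution over every subset with at most $N_j$ points, then some section over $E$ satisfies (2.1).

The case $j=0$ is vacuous, and we put $N_0=1$. The case $j>2/\gamma$, $K=(\mathbf B,\mathbf B)$ proves the theorem. For the inductive step put
$$N'=N_{j-1}\,(\#\mathcal N)^m+m,\qquad N_j=N'(1+N'\,\#\mathcal U).$$
All cubes below are cubes of the grid contained in $Q$.

*Step 1: full cubes.* If $Z$ is a solution over a set $W$ that meets a cube $P$, let $H(Z,P)$ be the convex hull of its values on $W\cap P$. Call $P$ *full* if there is a set $W_P\subset E$, meeting $P$ and having at most $N'$ points, such that
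$$w(H(Z,P))>w(K)-\kappa$$
for every solution $Z$ over $W_P$. In that case $K\subset H(Z,P)+\delta\mathbf B$.

Suppose that $P_1\ni y$ and a full cube $P_2$ are children of the same cube, possibly equal, of side $d$. The difference of their centers is $du$ with $u\in\mathcal U$, where $du$ points from $P_2$ to $P_1$. Let $\mathcal U(y)$ be the set of all $u$ obtained in this way. Define convex subbundles by
$$\mathcal G_c(y)=\big\{Z\in\mathcal F(y):\ (b,u)\ge s(u|K^\pm)-c\sqrt n\ \text{ for all } b\in Z^\pm,\ u\in\mathcal U(y)\big\}.$$

We claim that over any $W\subset E$ with at most $N'$ points there is a solution with values in $\mathcal G_5$.

For each $y\in W$ and $u\in\mathcal U(y)$, add to $W$ the set $W_{P_2}$ of one corresponding full cube. The enlarged set has at most $N_j$ points, so it carries a solution $Z$. For $z\in W_{P_2}\cap P_2$ we have $|y-z-du|\le\sqrt n\,d$. Hence (1.1) gives
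$$(b-b',u)\ge-\delta(|u|+\sqrt n)-2\sqrt n\ge-4\sqrt n,\qquad b\in Z^\pm(y),\ b'\in Z^\pm(z).$$
Take the supremum over $z$ and $b'$, and use $K\subset H(Z,P_2)+\delta\mathbf B$. This proves the claim.

*Step 2: terminal cubes.* Call $P$ *terminal* if it is maximal among the cubes that meet $E$ and have no full child. Let $P_1,\dots,P_\nu$, with $\nu\le m$, be the children of such a $P$ that meet $E$.

Let $W\subset E\cap P$ have at most $N'$ points and meet every $P_i$. Since $P_i$ is not full, there is a solution $Z_i$ over $W$ with $w(H(Z_i,P_i))\le w(K)-\kappa$. Let $Z$ be a solution over $W$ with values in $\mathcal G_5$, and put
$$Z^*=(1-\delta)Z+\frac{\delta}{\nu}\sum_{i=1}^{\nu}Z_i .$$
This is a solution with values in $\mathcal G_7$, because $2\delta|u|\le2\sqrt n$. Moreover, $w(H(Z^*,P_i))\le w(K)-2\gamma$ for every $i$.

Choose $K_i\in\mathcal N$ with
$$H(Z^*,P_i)\subset K_i\subset H(Z^*,P_i)+\tau\mathbf B.\tag{2.2}$$
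Then $w(K_i)<(j-1)\gamma$. Call a list $(K_1,\dots,K_\nu)$ *admissible* if it arises in this way from some $W$.

Some admissible list has the following property: over every subset of $E\cap P$ with at most $N_{j-1}$ points there is a solution, with values in $\mathcal G_7$, whose values on $P_i$ lie in $K_i$ for each $i$. Otherwise, take an offending subset for each admissible list, and form their union together with one point of each $E\cap P_i$. This union has at most $N'$ points. The list that it produces gives a contradiction.

Fix such a list. In each $P_i$, apply the inductive hypothesis to the bundle $\{Z\in\mathcal G_7(y):Z\subset K_i\}$. This defines a section on the terminal cubes. At any other point $y\in E$, take an arbitrary element of $\mathcal G_7(y)$, which is nonempty by Step 1.

*Step 3: verification of (2.1).* Let $\sigma=(y_1,\dots,y_l)$ be adapted, and let $P$ be the smallest cube containing it. The children of $P$ have side $d\le|\sigma|/p$. We treat one component of the pairs and omit the sign $\pm$.

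If $P$ lies in a child of a terminal cube, (2.1) holds by induction.

Suppose $P$ is terminal. Take the set $W$ and the solution $Z^*$ that produced its list. By (2.2), each $y_i$ has a point $z_i\in W$ in the same child with
$$s(y_{i+1}-y_i|Z(y_i))\le s(y_{i+1}-y_i|Z^*(z_i))+\tau|\sigma|.$$
Since $|z_i-y_i|\le\sqrt n\,d$ and $Z^*$ is a solution,
$$S(Z,\sigma)\le\delta(|\sigma|+2\sqrt n\,d)+2\sqrt n\,dL+\tau L|\sigma|.$$
As $\tau\le\delta\le1/p$, this implies (2.1).

In the remaining case $P$ has a full child. Let $u_i\in\mathcal U(y_i)$ be the corresponding vectors, so that $|y_{i+1}-y_i-d(u_{i+1}-u_i)|\le\sqrt n\,d$. For $b\in Z(y_i)\subset K$, the definition of $\mathcal G_7$ gives
$$(b,\,y_{i+1}-y_i)\le d\,\big(s(u_{i+1}|K)-s(u_i|K)\big)+8\sqrt n\,d .$$
Summing over $i$ gives (2.1). □

We now define the refinement.

**Definition 2.1.** Let $\mathcal F$ be a bundle over $D$. A pair $Z\in\mathcal F(x)$ belongs to the *refinement* $\mathcal F'(x)$ if, for all $N$ and $\varepsilon>0$, there is a neighborhood $V$ of $x$ with the following property. Over every set $E\subset V$ that contains $x$ and has at most $N$ points, $\mathcal F$ has an $(N,\varepsilon)$-monotone section which equals $Z$ at $x$ and whose values all lie in $Z+\varepsilon\mathbf B$. The bundle is *stable* if $\mathcal F'=\mathcal F$.

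Refinement preserves inclusions between bundles. It preserves convexity, because sections can be averaged. It preserves closedness, because changing the value at $x$ by $\rho$ changes $S$ by at most $N\rho|\sigma|$.

Repeat the refinement transfinitely, taking intersections at limit ordinals. The bundles decrease, so the process stops at a stable bundle $\mathcal F_\infty$. It is the largest stable subbundle of $\mathcal F$, and it is closed and convex if $\mathcal F$ is.

**Corollary 2.1.** *Let $\mathcal F$ be closed and convex, and let $Z\in\mathcal F'(x)$. For all $L$ and $\varepsilon>0$, the bundle $\mathcal F$ has an $(L,\varepsilon)$-monotone section over a neighborhood of $x$ which equals $Z$ at $x$ and whose values lie in $Z+\varepsilon\mathbf B$.*

*Proof.* Keep only the pairs contained in $Z+\varepsilon\mathbf B$, and reduce the fibre at $x$ to $\{Z\}$. Divide by a bound for these pairs and apply Theorem 2.1. □

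In this corollary the neighborhood depends on $L$ and $\varepsilon$. Stability removes the dependence.

**Theorem 2.2.** *Let $\mathcal F$ be a closed, convex, stable bundle over $D$, and let $Z\in\mathcal F(x_0)$. Over some neighborhood of $x_0$, the bundle has a bounded section which is $L$-submonotone for every $L$, equals $Z$ at $x_0$, and is upper semicontinuous at $x_0$.*

*Proof.* By Corollary 2.1, there is a section $Z_0$ over a closed ball $X$ centered at $x_0$, with $Z_0(x_0)=Z$ and values in $Z+\mathbf B$. Choose $M$ with $Z+2\mathbf B\subset M\mathbf B$. We construct sections $Z_k$ over $X$ with values in $M\mathbf B$. Put $\varepsilon_k=2^{-k}/(k+1)$.

Suppose that $Z_{k-1}$ is given. By stability and Corollary 2.1, each $x\in X$ has a radius $r_x>0$ and a $(k+1,2^{-k})$-monotone section $Z^x$ over the ball of radius $r_x$ about $x$ such that
$$Z^x(x)=Z_{k-1}(x),\qquad Z^x(y)\subset Z_{k-1}(x)+\varepsilon_k\mathbf B .\tag{2.3}$$
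For $x\ne x_0$ we also require $r_x\le2^{-k-1}|x-x_0|$.

Choose $p$ so large that $\alpha=\sqrt n/p$ satisfies
$$2\alpha\le2^{-k},\qquad(4\alpha+\beta(p))(k+1)M\le2^{-k}.$$

In each grid, consider the maximal cubes $Q$ that meet $X$ and whose closure contains a point $x\in X$ with $\operatorname{diam}Q<r_x$. Call them *cells*, and choose such a point $x$ as the *tag* of each cell.

Finitely many cells cover $X$, as in Cousin's lemma. Otherwise there would be an infinite nested sequence of cubes that meet $X$ and lie in no cell. Their closures would shrink to a point $x\in X$, which is impossible since $r_x>0$.

On the cell with tag $x$, use the section $Z^x$. Let $Z_k$ be the average of the resulting sections over the $p^2$ grids. By (2.3) and $\sum\varepsilon_k\le1$, its values lie in $M\mathbf B$.

Let $\mu_k(L,t)$ be the least $\mu\ge0$ such that $S(Z_k^\pm,\sigma)\le\mu|\sigma|$ for all cycles of length at most $L$ and diameter at most $t$. Let $L\le k+1$, and let such a cycle $\sigma$ be adapted to a given grid. There are two cases.

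- The cycle lies in one cell. Then this grid contributes a sum $S\le2^{-k}|\sigma|$.
- Every point of $\sigma$ is within $\alpha|\sigma|$ of the tag of its cell. Comparing with the cycle of tags and using (2.3), we find
$$S\le\big(\mu_{k-1}(L,(1+2\alpha)t)+4\alpha LM+L\varepsilon_k\big)|\sigma|.$$

For the other grids $S\le LM|\sigma|$. By Lemma 2.1,
$$\mu_k(L,t)\le\mu_{k-1}\big(L,(1+2^{-k})t\big)+2^{1-k}.\tag{2.4}$$
If $t_k>0$ is smaller than the sides of all the cells, only the first case can occur. So $\mu_k(L,t_k)\le2^{1-k}$.

Let $\nu_k(t)$ be the least $\nu\ge0$ such that $Z_k(y)\subset Z+\nu\mathbf B$ whenever $|y-x_0|\le t$. By the restriction on $r_x$, the tag $x$ of a cell containing $y$ satisfies $|x-x_0|\le(1+2^{-k})|y-x_0|$. Hence $\nu_k$ also satisfies (2.4).

The same restriction shows that a cell whose closure contains $x_0$ has tag $x_0$. So $Z_k(x_0)=Z$. After decreasing $t_k$, we also have $\nu_k(t_k)\le\varepsilon_k$.

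Since $\prod_{i\ge2}(1+2^{-i})<2$, iteration of (2.4) gives
$$\mu_j(L,t_k/2)\le2^{2-k},\qquad\nu_j(t_k/2)\le2^{2-k}\qquad(j\ge k\ge\max(1,L-1)).$$
By Tychonoff's theorem, the sequence $Z_j$ has a cluster point for pointwise convergence. It is a section because the fibres are closed. It inherits these inequalities, and so has all the required properties. □

## III

Let $f$ be locally Lipschitz on $D$. Its *bundle of pseudogradients* is
$$\mathcal P(x)=\big\{(A,B)\in\Pi\times\Pi:\ f'(x,\cdot)=s(\cdot|A)-s(\cdot|B)\big\}.$$
The fibre is empty where $f$ is not pseudosmooth. This bundle is closed and convex.

**Theorem 3.1.** *Let $f$ be locally Lipschitz on an open set $D\subset R^n$, and let $x\in D$. A pair $(A,B)$ belongs to $\mathcal P_\infty(x)$ if and only if there are lower-$C^1$ functions $g,h$ in a neighborhood of $x$ such that*
$$f=g-h,\qquad\partial g(x)=A,\qquad\partial h(x)=B.$$

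*Proof.* The pairs $(\partial g(x),\partial h(x))$ coming from all local representations form a subbundle of $\mathcal P$. It is stable, because the generalized gradient of a lower-$C^1$ function is upper semicontinuous and $L$-submonotone for every $L$. So it lies in $\mathcal P_\infty$.

Conversely, let $(A,B)\in\mathcal P_\infty(x)$. Let $(A(\cdot),B(\cdot))$ be the section through this pair given by Theorem 2.2. By Theorem 1.2, near $x$ we have
$$B(y)\subset\partial h(y)+v(y),$$
with $h$ lower-$C^1$ and $v$ continuous. Adding a linear function to $h$, we may assume $v(x)=0$. Put $g=f+h$.

At almost every $y$, both $f$ and $h$ are differentiable. There $\partial h(y)=\{\nabla h(y)\}$ by Theorem 1.1, and therefore
$$B(y)=\{\nabla h(y)+v(y)\},\qquad A(y)=B(y)+\nabla f(y)=\{\nabla g(y)+v(y)\}.$$
Since $A(\cdot)-v$ is submonotone, $g$ is lower-$C^1$.

The upper semicontinuity of $B(\cdot)$ at $x$ gives $\partial h(x)\subset B$, so $\partial h(x)=B$. Then $g'(x,\cdot)=f'(x,\cdot)+s(\cdot|B)=s(\cdot|A)$, that is, $\partial g(x)=A$. □

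**Corollary 3.1.** *For a locally Lipschitz function $f$ on $D$ the following conditions are equivalent:*

*(a) $f$ is a difference of two lower-$C^1$ functions on $D$.*

*(b) $\mathcal P$ has a locally bounded section which is $L$-submonotone for every $L$.*

*(c) $\mathcal P_\infty(x)\neq\emptyset$ for every $x\in D$.*

*If $n\le2$, they are also equivalent to:*

*(d) $\mathcal P$ has a locally bounded submonotone section.*

*Proof.* Condition (a) implies (b) and (c). Condition (c) gives local representations $f=g_j-h_j$ by Theorem 3.1. So does (b), by the middle part of the same proof.

Take a smooth, locally finite partition of unity $\{\chi_j\}$ subordinate to their domains. The functions $\sum\chi_jg_j$ and $\sum\chi_jh_j$ are lower-$C^1$, and their difference is $f$. The last assertion follows from Theorem 1.2. □

**Remark 3.1.** The criterion is quantitative. The Lipschitz modulus of $h$ at $x$ is the largest norm of an element of $\partial h(x)$. Hence $f$ has a representation near $x$ with both moduli at most $M$ if and only if some pair of $\mathcal P_\infty(x)$ lies in $M\mathbf B$.

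**Remark 3.2.** If $f$ is $C^1$ outside a single point $x_0$, one refinement is enough. At any other point $y$, every pair $(A,B)\in\mathcal P(y)$ comes from the representation with $h=s(\cdot-y|B)$. So only the fibre at $x_0$ changes, and $\mathcal P'$ is stable.

The following example shows that monotonicity in Corollary 3.1 cannot be replaced by upper semicontinuity. This remains true even if $g$ and $h$ are only required to be continuous and quasidifferentiable.

**Example.** In polar coordinates on $R^2$ let
$$\varphi_k=m^{-2}\,r\sin m\theta,\qquad m=2^k,\quad k\ge1.$$
This function has Lipschitz constant at most $2^{1-k}$. A positively homogeneous function $r\,u(\theta)$ is convex exactly when $u+u''\ge0$. So $\varphi_k+r$ is convex.

Let $\{x_k\}$ be a dense sequence of distinct points, and put
$$f(x)=\sum_k\big(\varphi_k(x-x_k)-\varphi_k(-x_k)\big).$$
The series converges in the Lipschitz seminorm, and its terms are differences of convex functions. Hence $f$ is semismooth. Its derivative $f'(x,\cdot)$ is linear for $x\notin\{x_k\}$, and at $x_k$ it is $\varphi_k$ plus a linear function.

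Put $c(x_k)=2^{2-k}$ and $c=0$ elsewhere. The relations
$$B(x)=(1+c(x))\mathbf B,\qquad s(\cdot|A(x))=f'(x,\cdot)+s(\cdot|B(x))$$
define a bounded section of $\mathcal P$. It is upper semicontinuous, because as $y\to x$ with $y\ne x$ we have $c(y)\to0$ and $\limsup f'(y,e)\le f'(x,e)+c(x)|e|$.

Suppose that $f=g-h$ on some disc, with $g$ and $h$ continuous and quasidifferentiable at every point. At a point $x_k$ of the disc, write $h'(x_k,\cdot)=r\,u(\theta)$. The convexity of $h'(x_k,\cdot)$ and $g'(x_k,\cdot)$ gives, in the sense of measures,
$$u+u''\ge\max\{0,\ (1-m^{-2})\sin m\theta\}.$$
So the convex set with support function $h'(x_k,\cdot)$ has perimeter at least $3/2$. Its widths in the coordinate directions,
$$w_i(x)=h'(x,e_i)+h'(x,-e_i),$$
therefore satisfy $w_1(x_k)+w_2(x_k)\ge3/4$.

On the other hand, $w_1$ and $w_2$ are of the first Baire class, so they have a common point of continuity. Each of them vanishes on a dense set, since a function of one variable has only countably many corners. Thus both are small near that point, which contradicts the density of $\{x_k\}$.

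So $f$ is semismooth and everywhere pseudosmooth, with a bounded upper semicontinuous choice of pairs, but on no disc is it a difference of continuous quasidifferentiable functions. In particular, all fibres of $\mathcal P_\infty$ are empty. Adding dummy variables gives such an example for every $n\ge2$.
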